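# Trading Cost against Joint Safety across Independent Systems: A Complexity Dichotomy and an Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the centralized finite-horizon control of many finite Markov decision processes with independent dynamics, additive integer costs and separate safe sets. Minimizing the expected cost splits into one problem per subsystem, and so does maximizing the probability that all subsystems stay safe. We show that trading one against the other is PSPACE-hard. Under a joint chance constraint with risk $\varepsilon$, the best approximation factor attainable in polynomial time is $1+\sqrt{\varepsilon/2}+O(\varepsilon)$, unless P = PSPACE. We also classify all criteria that maximize an expected function, of at most exponential growth, of the safety indicator $b$ and the total cost $c$. Affine functions of $c$, of $z^c$ or of $bz^c$, with $z\ge0$, split exactly. Every other such criterion is PSPACE-hard to approximate within some additive constant.

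## I. Introduction

Safety requirements often concern a whole fleet: a mission fails if any vehicle crashes, and a plant stops if any machine breaks down. A joint chance constraint requires that, with probability at least $\alpha$, no subsystem ever leaves its safe set.

Schmid, Fochesato, Li, Sutter and Lygeros [1] showed how to minimize the expected cost under a joint chance constraint. They add a binary state that records past violations and combine Dynamic Programming (DP) with a bisection on a Lagrange multiplier. This removes the conservatism of methods based on Boole's inequality [2]. Their work raises two questions.

The first is whether optimality is compatible with scale. For $n$ subsystems, the recursion runs over a state space that is exponential in $n$. Existing multi-agent methods use risk allocation [3], integer programs with local interactions [4], or conservative decompositions of a team-wide constraint [5].

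The second is which problem one should solve. The optimal policies of [1] sometimes fail on purpose to save cost, and its authors ask for alternative formulations. A recent proposal counts only the cost of safe trajectories [6].

Known hardness results leave both questions open for independent subsystems. Restless bandits are PSPACE-hard [7], but their inputs are coupled at every time-step. The NP-hardness of chance constrained planning in [8] concerns exact optimization over deterministic policies. We allow randomized policies and approximate answers, and our subsystems share no states, inputs or noise. For finite subsystems with integer costs, we prove the following.

(i) **Classification of formulations.** Consider any criterion $\mathbb E[\Phi(b,c)]$ with $\Phi$ of at most exponential growth. Either $n$ separate DP recursions solve it exactly, or it is PSPACE-hard to approximate within some additive constant (Theorem III.3). The Lagrangians of both [1] and [6] are hard.

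(ii) **Approximability of the joint chance constrained problem.** For $\alpha\in(0,1)$, define $p>0$ and $\gamma(\alpha)>1$ by
$$
(1+p)e^{-p}=\alpha,\qquad \gamma(\alpha)=\frac{(1+p)\log(1+p)}{p}. \tag{1}
$$
For each fixed rational $\alpha$, every approximation factor below $\gamma(\alpha)$ is PSPACE-hard (Theorem III.6). Every factor above $\gamma(\alpha)/\alpha$ is attainable in polynomial time, with no loss of safety (Theorem IV.3). At $\alpha=0.999$, the factor $1.024$ is attainable and $1.022$ is PSPACE-hard.

(iii) **Behaviour under the tractable formulation.** Among the criteria in (i) that strictly prefer safety and penalize cost, only $\mathbb E[be^{-\theta c}]$ with $\theta>0$, up to affine changes, is on the tractable side. Its optimal policies never abandon a mission that can still succeed (Corollary III.5).

The lower bounds rest on one mechanism. Two subsystems can gain from facing their decisions at the same time, since both may then give up together. We show that arranging such coincidences can encode any polynomial-space computation. These are worst-case statements, in which both $n$ and the horizon grow.

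**Notation.** We write $\mathbb N=\{0,1,\dots\}$, $(x)_+=\max\{x,0\}$ and $0^0=1$. The indicator of a set $\mathcal A$ is $\mathbb 1_{\mathcal A}$. Logarithms are natural. The variable $Z_\mu$ is Poisson with mean $\mu$, and $F_j(\mu)=\mathbb P(Z_\mu\le j)$.

## II. Preliminaries and Problem Formulation

**Fleets.** A fleet consists of a horizon $N$ and $n$ subsystems. Subsystem $i$ has finite state and input sets $\mathcal X_i$ and $\mathcal U_i$, an initial state, a safe set $\mathcal A_i\subseteq\mathcal X_i$, and rational transition kernels $T_{i,k}$. Its stage costs $\ell_{i,k}$ and terminal cost $\ell_{i,N}$ take values in $\mathbb N$. Given the past and the current inputs, the next states
$$
x_{i,k+1}\sim T_{i,k}(\cdot\mid x_{i,k},u_{i,k}),\qquad i=1,\dots,n,
$$
are independent. The data are listed as tables, one for each subsystem and time-step. Adding a clock to each state makes the kernels time-invariant at polynomial expense.

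Let $c_i$ be the total cost of subsystem $i$ and let $b_i=\prod_{k=0}^N\mathbb 1_{\mathcal A_i}(x_{i,k})$. The *outcome* of the fleet is
$$
(b,c)=\Big(\prod_i b_i,\ \sum_i c_i\Big).
$$
A *policy* $\pi$ chooses all inputs, possibly at random, from the history of the whole fleet. A *local policy* for subsystem $i$ uses only its own history and private randomness. We write $C^\pi=\mathbb E^\pi[c]$ and $V^\pi=\mathbb E^\pi[b]$.

**Problem Formulation.** For a fleet, the problem of [1] reads
$$
C^\star(\alpha)=\min_\pi\ C^\pi\quad\text{subject to}\quad V^\pi\ge\alpha. \tag{2}
$$
To approximate a feasible instance within a factor $\rho$ is to compute a number in $[C^\star(\alpha),\rho C^\star(\alpha)]$.

To compare formulations, we fix a *criterion* $\Phi:\{0,1\}\times\mathbb N\to\mathbb R$ and consider
$$
J^\star_\Phi=\max_\pi\ \mathbb E^\pi[\Phi(b,c)]. \tag{3}
$$
The choice $\Phi=\lambda b-c$ gives the inner problem of the bisection in [1].

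**Assumption 1.** There is $K\ge1$ such that $|\Phi(b,c)|\le K^{c+1}$ for all $(b,c)$.

**Games against Nature.** A *game* produces bits $y_1,\dots,y_T$ in order. Some positions are fair coins. The others are moves of a player who sees all earlier bits. The game has an explicit list of $m$ tests, each a Boolean function of some of the bits. Its *value* is the largest expected fraction of tests that the player can pass. We use the following form of the characterization of PSPACE by probabilistically checkable debates with a random opponent.

**Theorem II.1** (Condon, Feigenbaum, Lund and Shor [9]). *There are constants $q\in\mathbb N$ and $s_0<1$ such that, for games whose tests read at most $q$ bits each, it is PSPACE-hard to distinguish value $1$ from value at most $s_0$.*

We call these games *winning* and *losing*, respectively. In a winning game, some strategy passes every test for every outcome of the coins.

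## III. Complexity of the Trade-off

We first show that it is hard to make independent subsystems agree on a label. We then use the labels as time slots, so that agreement improves the objective.

### A. Agreement among Independent Subsystems

One subsystem, the host, plays the game. Each test is evaluated by a separate subsystem, a listener. A listener can learn the bits only through its inputs, so the controller could feed it false ones. To expose this, every subsystem keeps a short running fingerprint. As in algebraic proof systems [10], the fingerprint is updated by evaluating a polynomial at a random point.

**Lemma III.1** (Agreement). *Fix $\delta\in(0,1)$. From a game as in Theorem II.1, one can construct in polynomial time a host, $m$ listeners and a set $\Sigma$ of tags. The final state of each subsystem determines its tag, and the following hold.*

*(a) If the game is winning, some policy gives every listener the tag of the host with probability one.*

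*(b) If the game is losing, then under every policy the expected fraction of listeners with the tag of the host is at most $\delta$.*

*Statement (b) remains true inside a larger fleet, conditionally on any history that precedes the start of these subsystems.*

*Proof.* Choose a constant $\nu$ with $s_0^\nu\le\delta/2$ and play $\nu$ copies of the game in succession. A new test is a conjunction of one old test from each copy. The fraction of new tests passed is the product of the $\nu$ old fractions. In a losing game, each factor has conditional expectation at most $s_0$ given the earlier copies. The new game therefore has value $1$ or value at most $\delta/2$. Let $T$ and $m$ now denote its length and number of tests. Each test reads at most $\nu q$ bits.

Let $\mathbb F$ be a prime field with $8T/\delta\le|\mathbb F|=O(T/\delta)$. For $h=(h_1,h_2)\in\mathbb F^2$, $y\in\{0,1\}$ and $\xi\in\mathbb F$, put
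$$
H(h,y,\xi)=(\xi,\ h_1+h_2\xi+y\xi^2)\in\mathbb F^2 .
$$
The host has a register $h$, and listener $j$ has a register $h^j$. All registers start at $(0,0)$. Round $t=1,\dots,T$ takes three time-steps.

1. The host produces $y_t$, by its input if position $t$ is a move and by its noise otherwise.
2. The host draws $\xi_t$ uniformly from $\mathbb F$ and sets $h\leftarrow H(h,y_t,\xi_t)$.
3. Listener $j$ receives an input $(y^j_t,\xi^j_t)$ and sets $h^j\leftarrow H(h^j,y^j_t,\xi^j_t)$. It stores $y^j_t$ if test $j$ reads position $t$.

Let $\Sigma=\mathbb F^2\cup\{\bot\}$. The tag of the host is its final register. The tag of listener $j$ is its final register if its stored bits pass test $j$, and $\bot$ otherwise. Every subsystem has polynomially many states and inputs, and its transitions depend only on its own state and input.

For (a), play a winning strategy and give every listener the input $(y_t,\xi_t)$.

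For (b), let $h,h^j$ be the registers at the start of round $t$. Call the round *bad for $j$* if some $y'\in\{0,1\}$ satisfies
$$
(h^j,y')\ne(h,y_t)\quad\text{and}\quad H(h^j,y',\xi_t)=H(h,y_t,\xi_t).
$$
The values $h,h^j,y_t$ are fixed before $\xi_t$ is drawn. Distinct polynomials of degree at most two agree in at most two points. Hence some round is bad for $j$ with probability at most $4T/|\mathbb F|\le\delta/2$.

Suppose that no round is bad for $j$ and that the two registers agree after round $t$. Their first coordinates give $\xi_t^j=\xi_t$. Since the round is not bad, $y^j_t=y_t$ and the registers also agreed before the round. By backward induction, equal tags imply that listener $j$ received the true bits, and hence that the true bits pass test $j$.

Each coin of the host is fair conditionally on the entire past of the fleet. Backward induction over the game therefore bounds the expected fraction of tests passed by the true bits by the value of the game, which is at most $\delta/2$. Adding the two bounds proves (b). Both bounds use only the conditional law of the host's noise, which proves the last claim. ∎

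### B. A Dichotomy for Formulations

**Definition III.2.** A criterion is *separable* if $\Phi=A+B\varphi$, where $A,B\in\mathbb R$ and $\varphi(b,c)$ is one of
$$
c,\qquad z^c,\qquad b\,z^c\qquad (z\ge0).
$$

The special role of linear and exponential utilities is classical [11], [12], and Step 1 below adapts the functional equation behind it. The new statement is that every other criterion is computationally hard.

**Theorem III.3** (Dichotomy). *Let $\Phi$ satisfy Assumption 1.*

*(a) If $\Phi$ is separable, Problem (3) is solved by deterministic Markov local policies, computed by one DP recursion on each $\mathcal X_i$.*

*(b) Otherwise, there is $\eta_\Phi>0$ such that computing $J^\star_\Phi$ within additive error $\eta_\Phi$ is PSPACE-hard. This holds even if all stage costs vanish and the terminal costs are bounded by a constant depending on $\Phi$.*

*Proof.* (a) For $\varphi=c$, the claim follows from linearity of expectation. For $\varphi=bz^c$ and $B\ge0$, define $W_{i,N}(x)=\mathbb 1_{\mathcal A_i}(x)z^{\ell_{i,N}(x)}$ and
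$$
W_{i,k}(x)=\mathbb 1_{\mathcal A_i}(x)\max_{u\in\mathcal U_i}\ z^{\ell_{i,k}(x,u)}\sum_{x'}T_{i,k}(x'\mid x,u)\,W_{i,k+1}(x'). \tag{4}
$$
The transitions are conditionally independent and all factors are non-negative. Thus $\prod_iW_{i,k}$ satisfies the corresponding recursion for the fleet, and the local maximizers attain its maximum. For $B<0$, replace the maximum by a minimum. For $\varphi=z^c$, omit the indicators.

(b) Outcomes combine by $(b,c)\circ(b',c')=(bb',c+c')$, with neutral element $o=(1,0)$. A *lottery* is a finitely supported distribution on outcomes. A *reversal* consists of outcomes $a,a'$ and lotteries $P,P'$ such that
$$
D(a)>0>D(a'),\qquad\text{where } D(\cdot)=\mathbb E_{x\sim P}\,\Phi(\cdot\circ x)-\mathbb E_{x\sim P'}\,\Phi(\cdot\circ x).
$$
In a reversal, the better lottery for one subsystem depends on the outcome of another.

*Step 1: a criterion without reversals is separable.* We may assume that $g=\Phi-\Phi(o)$ is not identically zero. Consider the vector space of finitely supported signed measures on outcomes with total mass zero. Its elements are the multiples of differences of lotteries. Integration of $g(a\circ\cdot)$ defines a linear functional $\Lambda_a$ on this space, and $\Lambda_o\neq0$.

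Without reversals, $\Lambda_a$ and $\Lambda_o$ never take strictly opposite signs. Linearly independent functionals take every pair of values, so $\Lambda_a=\chi(a)\Lambda_o$ with $\chi(a)\ge0$. Evaluating at the difference of the point masses at $x$ and $o$ gives
$$
g(a\circ x)=g(a)+\chi(a)g(x). \tag{5}
$$
Exchanging $a$ and $x$ yields $(\chi(a)-1)g(x)=(\chi(x)-1)g(a)$. Fixing $x$ with $g(x)\ne0$, we obtain $\chi=1+\zeta g$ for a constant $\zeta$.

If $\zeta=0$, then $g$ is additive. Since $(0,0)\circ(0,0)=(0,0)$, we have $g(0,0)=0$, and so $g(b,c)=c\,g(1,1)$.

If $\zeta\ne0$, then (5) gives $\chi(a\circ x)=\chi(a)\chi(x)$. Hence $\chi(0,0)\in\{0,1\}$, and $\chi$ equals $bz^c$ or $z^c$ with $z=\chi(1,1)\ge0$. In both cases, $\Phi=\Phi(o)+(\chi-1)/\zeta$ is separable.

*Step 2: construction.* Fix a reversal. Its inequalities are strict, so we may take $P$ and $P'$ rational. Run the host and listeners of Lemma III.1 with $\delta=1/2$. Once the tags are fixed, each listener becomes *active* with probability $\tau/m$, where $\tau\le1/2$ is a positive rational constant chosen below. The host is always active.

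The next part of the horizon consists of disjoint *slots* of two time-steps, one for each element of $\Sigma$. An active subsystem acts only in the slot named by its tag. It first draws one of three states:

- with probability $1/4$, its outcome is fixed to $a$;
- with probability $1/4$, its outcome is fixed to $a'$;
- with probability $1/2$, it becomes a *chooser*.

In the second step, the input of a chooser selects $P$ or $P'$. The selected lotteries are drawn after all slots have ended. Inactive listeners have outcome $o$. Each outcome is realized through the safety and cost of the terminal state. All earlier states are safe and free of cost.

*Step 3: the gap.* Let $\bar c$ bound the cost of each subsystem. Exactly $k$ listeners are active with probability $q_k\le\tau^k/k!$. By Assumption 1, under any policy, the cases $k\ge2$ contribute at most $\kappa\tau^2$ in absolute value to the objective, where
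$$
\kappa=\sum_{k\ge2}K^{(k+1)\bar c+1}/k!<\infty .
$$
Let $J_0$ be the optimal conditional objective when no listener is active. Let $J_1$ be the optimal conditional objective when one listener is active and both three-state draws are known before any selection. Both are constants. The value $J_1$ is attained if the two subsystems share a slot.

Suppose instead that their slots differ. With probability $1/2$, the earlier one is a chooser and must select before the later one draws. Whatever it selects, with probability $1/4$ the later one draws the outcome for which that selection is worse. The conditional objective is therefore at most $J_1-\Delta$, where
$$
\Delta=\tfrac18\min\{D(a),-D(a')\}>0 .
$$
Given that exactly one listener is active, its index is uniform and independent of the tags. Lemma III.1 now gives
$$
\begin{aligned}
J^\star_\Phi&\ge q_0J_0+q_1J_1-\kappa\tau^2 &&\text{for a winning game},\\
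J^\star_\Phi&\le q_0J_0+q_1(J_1-\Delta/2)+\kappa\tau^2 &&\text{for a losing game}.
\end{aligned}
$$
Since $q_1=\tau(1-\tau/m)^{m-1}\ge\tau/2$, the bounds differ by at least $\tau\Delta/4-2\kappa\tau^2$. This is a positive constant for small $\tau$. Both bounds can be computed to any fixed accuracy in polynomial time, so Theorem II.1 completes the proof. ∎

The safe-optimal problem of [6] minimizes $\mathbb E^\pi[\omega c]$ subject to $\mathbb E^\pi[\omega b]\ge\alpha$, over policies $\pi$ and trajectory-dependent weights $\omega\in[0,1]$. Denote its value by $C^{\rm so}(\alpha)$.

**Corollary III.4** (Existing Formulations). *Theorem III.3(b) applies to each of the criteria*
$$
\lambda b-c\ \ (\lambda>0),\qquad b\,(\lambda-c)_+\ \ (\lambda>1),\qquad b\,\mathbb 1_{\{c\le c_0\}}\ \ (c_0\ge1).
$$
*With $\alpha$ as part of the input, computing $C^{\rm so}(\alpha)$ within some additive constant is PSPACE-hard under Turing reductions.*

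*Proof.* A separable criterion that depends on $b$ is constant on $\{b=0\}$, and $\Phi(1,c)-\Phi(0,c)$ is a geometric sequence. Each listed criterion violates one of these conditions.

Optimizing over $\omega$ shows that $\max_\alpha\{2\alpha-C^{\rm so}(\alpha)\}=J^\star_\Phi$ for $\Phi=b(2-c)_+$. The feasible levels form the interval $[0,\overline V]$, where the maximal safety $\overline V$ is obtained from (4) with $z=1$. The function $C^{\rm so}$ is nondecreasing. Estimates with error $\eta$ at the feasible multiples of $\eta$ therefore determine $J^\star_\Phi$ within $3\eta$. ∎

**Corollary III.5** (The Separable Trade-off). *Let $\Phi$ be nonincreasing in $c$ and not independent of $c$, with $\Phi(1,c)>\Phi(0,c)$ for all $c$. Then $\Phi$ is separable if and only if*
$$
\Phi=A+B\,b\,e^{-\theta c}\qquad\text{with }B,\theta>0 .
$$
*For this criterion, suppose an optimal policy reaches, with positive probability, a history from which $b=1$ is still possible. Then its conditional probability of $b=1$ at that history is positive.*

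*Proof.* The first claim follows by inspecting Definition III.2. If the second failed, the conditional objective at that history would be $A$. Switching there to any continuation with positive safety would strictly improve the policy. ∎

This criterion can be tuned to meet any level $\alpha<\overline V$. If $\overline C$ is the cost of a safest policy, an optimal policy satisfies $V^\pi\ge\mathbb E^\pi[be^{-\theta c}]\ge\overline V-\theta\overline C$. We make no claim about its expected cost.

### C. Inapproximability under a Joint Chance Constraint

The gap in Theorem III.3 is small because it involves only pairs that contain the host. To reach the factor $\gamma(\alpha)$, agreement must be hard for essentially all pairs of active subsystems. We achieve this by activating subsystems in phases. Each one listens while it is still unknown whether it will matter, and hosts a game of its own once it does.

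**Theorem III.6** (Inapproximability). *Fix a rational $\alpha\in(0,1)$ and $1\le\gamma'<\gamma(\alpha)$. Approximating Problem (2) within the factor $\gamma'$ is PSPACE-hard. This holds even if safety one is attainable and every $c_i$ takes values in $\{0,1\}$.*

*Proof.* Let $p$ be as in (1). We use two constants: a rational $p'<p$ close to $p$, and an integer $R>p$ that is large given $p'$. Apply Lemma III.1 with $\delta=R^{-3}$.

*Construction.* The fleet has $R^3$ groups of $m$ subsystems, so $n=R^3m$. The horizon starts with $R^3$ phases. Subsystem $j$ of group $l$ behaves as follows.

1. In each phase before phase $l$, it runs a fresh copy of listener $j$ and stores the resulting tag.
2. At the start of phase $l$, it becomes active with probability $1/(R^2m)$. Otherwise it enters a safe absorbing state.
3. If active, it runs a copy of the host in phase $l$ and stores the tag.
4. After the last phase, its input selects arbitrary tags for all phases after $l$.

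Every active subsystem now holds a word in $\Sigma^{R^3}$. The rest of the horizon consists of disjoint two-step slots, one for each word. In its slot, an active subsystem develops a *fault* with probability $r=p'/R$. Its next input then either repairs the fault at cost one, or lets the subsystem become unsafe at no cost. There are no other costs or unsafe states.

As $R$ is constant, the fleet has polynomial size. Repairing every fault gives safety one.

Let $M$ be the number of active subsystems. It is binomial, with $\mathbb EM=R$, $\operatorname{Var}M\le R$ and $\mathbb EM^2\le2R^2$. Let $E$ be the event that some group has at least two active members. Then
$$
\mathbb P(E)\le R^3\binom m2(R^2m)^{-2}\le\frac1{2R}. \tag{6}
$$
Under every policy, the total number of faults is binomial with parameters $n$ and $p'/n$. By Le Cam's inequality [13], the probability of any event about this number differs from that for $Z_{p'}$ by at most $p'^2/n\le p^2/R^3$.

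*Winning games.* In each phase, choose an active host, or simulate one if none is active. Apply the policy of Lemma III.1(a) to this host and all listeners. Outside $E$, all active subsystems can then select the same word, so all faults appear at once. In that case, repair if and only if there is exactly one fault. On $E$, repair every fault.

This policy fails only if there are at least two faults. Its safety is at least $(1+p')e^{-p'}-p^2/R^3$, which exceeds $\alpha$ for large $R$ because $p'<p$. By (6) and the Cauchy–Schwarz inequality, the event $E$ contributes $r\,\mathbb E[M\mathbb 1_E]\le p/\sqrt R$ to the cost. Hence
$$
C^\star(\alpha)\le C_{\rm win}:=p'e^{-p'}+\frac{p^2}{R^3}+\frac p{\sqrt R}. \tag{7}
$$

*Losing games.* Fix any policy. We first show that the active subsystems rarely share a slot.

Take groups $l<l'$ and a member $i$ of group $l$. Given that $i$ is active, Lemma III.1(b) bounds the expected number of members of group $l'$ that obtain its tag in phase $l$ by $\delta m$. Their own activation happens later and is independent of that phase. The expected number of active pairs from these two groups with the same word is therefore at most
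$$
m\cdot\frac1{R^2m}\cdot\delta m\cdot\frac1{R^2m}=R^{-7}.
$$
There are at most $R^6/2$ pairs of groups. Together with (6), this shows that all active subsystems have distinct slots with probability at least $1-1/R$.

Put $s=\log(1+p)$ and $\lambda=1+s$. Condition on a history in which the words have been fixed and are distinct. Suppose $k$ occupied slots remain. If the fleet is already unsafe, the expectation of $\lambda b$ minus the remaining cost is at most zero. If it is still safe, this expectation is at most $w_k$, where $w_0=\lambda$ and
$$
w_{k+1}=(1-r)w_k+r(w_k-1)_+=w_k-r\min\{w_k,1\}. \tag{8}
$$
Indeed, a fault is either repaired, leaving at most $w_k-1$, or not, leaving at most zero. Define
$$
\psi(t)=\begin{cases}\lambda-t,&0\le t\le s,\\ e^{s-t},&t\ge s.\end{cases}
$$
This function is positive, convex and $1$-Lipschitz. It satisfies $\psi'=-\min\{\psi,1\}$ and $\psi(p)=\alpha$. Convexity gives $\psi(t+r)\ge\psi(t)-r\min\{\psi(t),1\}$. The right side of (8) is nondecreasing in $w_k$, so $w_k\le\psi(rk)$ by induction.

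When the slots are not distinct, we use $\lambda b-c\le\lambda$. Since $\mathbb E|rM-p'|\le r\sqrt R\le p/\sqrt R$, we obtain
$$
\lambda V^\pi-C^\pi\le\mathbb E\,\psi(rM)+\frac\lambda R\le\alpha+(p-p')+\frac p{\sqrt R}+\frac\lambda R .
$$
Thus every policy satisfies
$$
C^\pi+\lambda(\alpha-V^\pi)\ge C_{\rm lose}:=\alpha s-(p-p')-\frac p{\sqrt R}-\frac\lambda R, \tag{9}
$$
and in particular $C^\star(\alpha)\ge C_{\rm lose}$.

As $R\to\infty$ and then $p'\to p$, the ratio $C_{\rm lose}/C_{\rm win}$ tends to $\alpha s/(pe^{-p})=\gamma(\alpha)$. Choose the constants so that $C_{\rm lose}>\gamma'C_{\rm win}$ and apply Theorem II.1. ∎

The obstruction also applies to representing a good policy, for example by a finite-precision neural network, however long its training takes.

**Corollary III.7** (Size of Policies). *Fix $\alpha$ and $\gamma'$ as in Theorem III.6. Suppose every feasible instance has a feasible policy of cost at most $\gamma'C^\star(\alpha)$ that is computed by a randomized Boolean circuit of polynomial size. Then $\mathrm{PSPACE}=\mathrm{MA}$, and the polynomial hierarchy collapses.*

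*Proof.* The class MA consists of the problems with polynomial-size certificates that can be checked in randomized polynomial time. Use the circuit as a certificate, and estimate the left side of (9) by simulation. Polynomially many runs suffice because $c\le n$. For a winning game, some circuit makes this quantity at most $\gamma'C_{\rm win}$. For a losing game, every circuit makes it at least $C_{\rm lose}$. ∎

## IV. Algorithmic Solution

We now show that Theorem III.6 is tight up to the factor $1/\alpha$. The algorithm is a static allocation in the spirit of Ono and Williams [3], with each subsystem solving the problem of [1]. The task is to compare it with arbitrary centralized policies.

### A. Reduced Costs and Local Problems

Let $\underline C_{i,k}(x)$ be the minimal expected cost-to-go of subsystem $i$ without a safety constraint. Define the *reduced cost*
$$
d_{i,k}(x,u)=\ell_{i,k}(x,u)+\sum_{x'}T_{i,k}(x'\mid x,u)\,\underline C_{i,k+1}(x')-\underline C_{i,k}(x).
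$$
It is non-negative, and in every state it vanishes for some input. By telescoping, every policy satisfies
$$
C^\pi=\underline C+\sum_iD_i^\pi,\qquad D_i^\pi=\mathbb E^\pi\sum_{k<N}d_{i,k}(x_{i,k},u_{i,k}), \tag{10}
$$
where $\underline C\ge0$ is the unconstrained minimal cost of the fleet.

For $\beta\ge0$, let $v_i(\beta)$ be the largest value of $\mathbb E[b_i]$ over local policies with expected reduced cost at most $\beta$. After adding the binary state of [1], this is a linear program of polynomial size in the occupation measures [14].

### B. Budget Allocation

Throughout this subsection, $\rho=\gamma(\alpha)/\alpha$. The following inequality is proved in the Appendix.

**Lemma IV.1** (Poisson Inequality). *For all $\alpha\in(0,1)$ and $\mu\ge0$,*
$$
\Theta(\mu):=\sum_{j\ge0}\big(\alpha-F_j(\mu)\big)_+\ \ge\ \frac{\mu+\log\alpha}{\rho}.
$$

The next proof borrows the multilinear extension and the Poisson comparison from work on adaptivity and correlation gaps [15], [16].

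**Proposition IV.2** (Local Budgets). *If $V^\pi\ge\alpha$, then $\prod_iv_i(\rho D_i^\pi)\ge\alpha$.*

*Proof.* Abbreviate $D_i=D_i^\pi$ and $v_i=v_i(\rho D_i)$. Subsystem $i$ can follow $\pi$ on its own by simulating the others, so $v_i\ge\alpha>0$. Let $\theta_i\ge0$ be an optimal multiplier for the budget constraint in its linear program.

Let $y_{i,k}$ be the local optimal cost-to-go for the stage costs $\theta_id_{i,k}$ and terminal cost $1-b_i$, evaluated at the augmented state at time $k$. Inputs of zero reduced cost are always available, so $y_{i,k}\in[0,1]$. Linear programming duality and the Bellman inequality give
$$
y_{i,0}=1-v_i+\rho\theta_iD_i,\qquad y_{i,k}\le\theta_id_{i,k}+\mathbb E_k[y_{i,k+1}], \tag{11}
$$
where $\mathbb E_k$ conditions on the history and inputs of the fleet up to time $k$ under $\pi$.

Fix $L\in\mathbb N$. For $y\in[0,1]^n$, let $Y_i$ be independent Bernoulli variables with means $y_i$, and put
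$$
G(y)=\mathbb E\min\Big\{L,\sum_iY_i/v_i\Big\}.
$$
The function $G$ is multilinear, with $0\le\partial_iG\le1/v_i$. Write $y_k=(y_{i,k})_i$. Conditional independence gives $\mathbb E_k[G(y_{k+1})]=G(\mathbb E_k[y_{k+1}])$. Hence (11) implies
$$
G(y_k)\le\mathbb E_k[G(y_{k+1})]+\sum_i\theta_id_{i,k}/v_i .
$$
Moreover, $G(y_N)\le L(1-b)$. Taking expectations and summing over $k$ yields
$$
G(y_0)\le S+L(1-\alpha),\qquad S=\sum_i\theta_iD_i/v_i. \tag{12}
$$

Put $\mu_i=-\log v_i+\rho\theta_iD_i/v_i$. From (11),
$$
1-y_{i,0}=v_i(1-\rho\theta_iD_i/v_i)\le e^{-\mu_i},\qquad y_{i,0}/v_i\ge\mu_i .
$$
If $Y_i$ has mean $y_{i,0}$, then for every $t\ge0$,
$$
\mathbb E\min\{t,Y_i/v_i\}=\min\{ty_{i,0},\,y_{i,0}/v_i\}\ge\min\{t(1-e^{-\mu_i}),\,\mu_i\}\ge\mathbb E\min\{t,Z_{\mu_i}\}.
$$
For $t<0$, the two expectations both equal $t$. Conditioning on the other summands, we may therefore replace the $Y_i/v_i$ one at a time by independent $Z_{\mu_i}$ without increasing the expectation that defines $G(y_0)$. With $\mu=\sum_i\mu_i$, this gives
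$$
G(y_0)\ge\mathbb E\min\{L,Z_\mu\}=\sum_{j<L}\big(1-F_j(\mu)\big).
$$
Combining this with (12) and maximizing over $L$ shows that $S\ge\Theta(\mu)$. By Lemma IV.1,
$$
\rho S\ge\mu+\log\alpha=\rho S-\sum_i\log v_i+\log\alpha,
$$
which is the claim. ∎

**Theorem IV.3** (Approximation Algorithm). *Given a fleet, a feasible rational $\alpha\in(0,1)$ and a rational $\eta\in(0,1]$, one can compute local policies with joint safety at least $\alpha$ and cost at most*
$$
(1+\eta)\,\frac{\gamma(\alpha)}{\alpha}\,C^\star(\alpha).
$$
*The running time is polynomial in the input size and $1/\eta$.*

*Proof.* Let $\beta^\star$ be the minimum of $\sum_i\beta_i$ subject to $\beta_i\ge0$ and $\prod_iv_i(\beta_i)\ge\alpha$. Proposition IV.2 and (10) give $\beta^\star\le\rho\,(C^\star(\alpha)-\underline C)$. Since $\underline C\ge0$, it suffices to find feasible budgets with sum at most $(1+\eta)\beta^\star$.

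If the zero budgets are feasible, return them. Otherwise, $\alpha-\prod_iv_i(0)$ is a positive rational of polynomial bit length. Each $v_i$ is piecewise linear, and its breakpoints are images of vertices of the occupation-measure polytope. Its breakpoints and slopes therefore have polynomial bit length. It follows that $|\log\beta^\star|$ is bounded by a polynomial in the input size.

For each power of two $B$ in the resulting range, restrict the budgets to multiples of $\eta B/n$ with sum at most $3B$. Evaluate each $v_i$ on this grid by linear programming. A knapsack recursion over $i$ then finds, in exact rational arithmetic, the largest product for each possible sum. Return the feasible budgets with the smallest sum over all $B$, together with their local policies.

For the value of $B$ with $B\le\beta^\star<2B$, rounding optimal budgets up preserves feasibility and adds at most $\eta B\le\eta\beta^\star$ to their sum. ∎

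**Corollary IV.4** (Approximation Threshold). *Assume $\mathrm P\ne\mathrm{PSPACE}$ and fix a rational $\alpha=1-\varepsilon\in(0,1)$. The infimum of the factors within which Problem (2) can be approximated in deterministic polynomial time lies in $[\gamma(\alpha),\gamma(\alpha)/\alpha]$. As $\varepsilon\to0$, it equals $1+\sqrt{\varepsilon/2}+O(\varepsilon)$.*

*Proof.* Combine Theorems III.6 and IV.3. From (1), $\varepsilon=p^2/2+O(p^3)$ and $\gamma(\alpha)=1+p/2+O(p^2)$. ∎

## V. Numerical Example

**Example 1** (Two Machines). This example shows the gain from simultaneous decisions, and all values are obtained in closed form. Two machines each develop a fault with probability $0.1$. A repair costs one, an unrepaired fault is unsafe, and $\alpha=0.99$.

If both machines are inspected at the same time, the optimal policy repairs a single fault and gives up on a double fault. Its cost is $0.18$.

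Now suppose the first repair must be decided before the second machine is inspected. The optimal policy refuses one tenth of the first repairs, and repairs the second machine whenever the fleet is still safe. Its cost is $0.189$. The multiplier $\lambda=1.1$ certifies optimality in both cases.

The best local policies cost $2\sqrt{0.99}-1.8\approx0.190$. Almost all of the benefit of centralization thus comes from giving up on both machines at once. Theorem III.6 shows that, in a large fleet, it is PSPACE-hard to decide whether this benefit is available.

The table evaluates the bounds of Corollary IV.4, rounded outwards.

| Safety level $\alpha$ | PSPACE-hard factor | Polynomial-time factor |
|---|---|---|
| $0.9$ | $1.228$ | $1.365$ |
| $0.99$ | $1.070$ | $1.082$ |
| $0.999$ | $1.022$ | $1.024$ |

## VI. Conclusions and Future Works

The binary state of [1] resolves the coupling that a joint chance constraint creates across time. The coupling that it creates across independent subsystems is PSPACE-hard, and we have located the approximation threshold to first order in $\sqrt{1-\alpha}$. Among expected criteria of at most exponential growth that strictly prefer safety and penalize cost, only $\mathbb E[be^{-\theta c}]$ and its affine images are on the tractable side.

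Two questions remain open. The first is to close the factor $1/\alpha$ between the bounds in Corollary IV.4. The second is which assumptions on the subsystems, such as linear Gaussian dynamics or tolerance of small delays, exclude the construction of Lemma III.1 and permit better approximations.

## VII. Appendix

### A. Proof of Lemma IV.1

Let $f_j(\mu)=e^{-\mu}\mu^j/j!=-F_j'(\mu)$. Then $F_j$ and $f_j$ are the survival function and density of a sum of $j+1$ independent unit exponential variables. Define $p_j$ by $F_j(p_j)=\alpha$. This sequence increases to infinity, with $p_0=-\log\alpha$ and $p_1=p$.

The claim is immediate for $\mu\le p_0$. On $[p_j,p_{j+1}]$ we have $\Theta'=\sum_{i\le j}f_i=F_j$, so $\Theta$ is concave there. It therefore suffices to prove the claim at the points $p_j$. This follows if the average of $F_j$ over $[p_j,p_{j+1}]$ is at least $1/\rho$ for every $j$.

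We first show that
$$
f_{j+1}(p_{j+1})\le f_1(p), \tag{13}
$$
an instance of the dispersive ordering of Gamma laws [17]. Define $I$ on $(0,1]$ by $I(F_1(x))=f_1(x)$. Then $I'(F_1(x))=1-1/x$ for $x>0$. Since $F_1$ is decreasing, $I$ is concave. Extend $F_1$ by one and $f_1$ by zero to negative arguments. If $Y$ is a sum of $j$ independent unit exponential variables, Jensen's inequality gives
$$
f_{j+1}(x)=\mathbb E\,I\big(F_1(x-Y)\big)\le I\big(\mathbb E\,F_1(x-Y)\big)=I\big(F_{j+1}(x)\big).
$$
Taking $x=p_{j+1}$ proves (13). Consequently,
$$
F_j(p_{j+1})=\alpha-f_{j+1}(p_{j+1})\ge\alpha-pe^{-p}=e^{-p}.
$$

The ratio $F_j(\mu)/f_j(\mu)=\sum_{i\le j}(j!/i!)\,\mu^{i-j}$ is nonincreasing, so $F_j$ is log-concave. Its average over $[p_j,p_{j+1}]$ is therefore at least
$$
\int_0^1\alpha^{1-t}e^{-pt}\,dt=\frac{\alpha-e^{-p}}{p+\log\alpha}=\frac{pe^{-p}}{\log(1+p)}=\frac1\rho .
$$
∎
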